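\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Efficient competitive equilibrium with polynomial pricing]{Efficient competitive equilibrium exists for combinatorial auctions at a price degree that depends only on the supply per type}
\author{Claude}
\date{Autonomous unpublished manuscript}

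\begin{abstract}
We study multi-unit combinatorial auctions with quasi-linear agents and at most $r$ items of each type. In a competitive equilibrium all items are sold and each agent receives a bundle they demand; the seller need not maximize revenue. If each agent buys at most one item per type, we show that for arbitrary valuations every welfare-maximizing allocation is a competitive equilibrium at an anonymous polynomial price of degree at most $\floor{\log_2 r}+2$. This degree is optimal for every $r$, even for monotone graphical valuations. The case $r=1$ extends a theorem of Brandenburg, Haase and Tran from graphical valuations to all valuations. If agents may buy any number of items per type, the optimal degree for arbitrary valuations is $\floor{\sqrt{4r+1}}$. For $r=1$ we also determine, for every value graph, exactly which graphical pricing schemes guarantee an efficient equilibrium.
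\end{abstract}

\maketitle

\section{Introduction}

A \emph{multi-unit combinatorial auction} distributes indivisible goods of several types, possibly in several copies each, among agents who bid on bundles. Our running example is the Dinner Auction, in which two forks, two knives and two spoons are sold to four guests. Each guest accepts only a few combinations of cutlery, and one of them would pay an extra dollar to be left with nothing but a fork.

The auctioneer would like the allocation to be \emph{efficient}, that is, to maximize the sum of the agents' values. They would also like to post one price function at which every agent is content with the assigned bundle. The allocation and the price then form a \emph{competitive equilibrium} (CE). If the price is linear, a CE is automatically efficient. If it is not, efficiency is an additional requirement. We ask how simple a price function can be if both requirements are to be met.

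The two extremes are well understood. Linear prices work for gross substitutes \cite{KC82} and for unimodular demand types \cite{BK19}, but can fail with two items and two agents. An unrestricted price function, with a separate price for each bundle, always works, as Wurman and Wellman showed \cite{WW00}; see also \cite{Lah08}. Polynomial prices lie in between. They were introduced by Lahaie \cite{Lah11} and are used in iterative auctions \cite{ALT16,LL25}, and Candogan, Ozdaglar and Parrilo \cite{COP18} studied the quadratic case. These papers on polynomial prices also require the allocation to maximize the seller's revenue. That stronger notion, \emph{pricing equilibrium}, can fail to exist for anonymous prices, and we do not consider it here.

\begin{definition}
A function on a set of bundles in $\N^n$ has \emph{degree at most $d$} if it is given by a polynomial of total degree at most $d$. For a graph $G$ on $[n]$, a function on $\{0,1\}^n$ is \emph{$G$-graphical} if it is a linear combination of the monomials $x_i$, $i\in[n]$, and $x_ix_j$, $ij\in E(G)$. It is \emph{graphical} if it is $K_n$-graphical, that is, if it has degree at most two and vanishes at $0$.
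\end{definition}

The closest earlier work is that of Brandenburg, Haase and Tran \cite{BHT21}, whose agents buy at most one item of each type. Their main theorem \cite[Theorem~2]{BHT21} states that, for graphical valuations and at most one item per type, there is a CE with anonymous graphical pricing. The partition of the items may be chosen freely \cite[Theorem~13]{BHT21}, so this CE can be taken to be efficient. For larger supplies, their proofs give equilibria whose bundles are repeated copies of one partition, or are nested \cite[Theorems~13 and~15]{BHT21}. Such allocations need not be efficient.

Our main theorem has no hypothesis on the valuations, gives efficiency at every supply, and finds the exact degree that this requires.

\begin{theorem}\label{thm:main}
Let $r\ge1$. Consider auctions with at most $r$ items of each type, in which each agent buys at most one item of each type.
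\begin{enumerate}[(i)]
\item For arbitrary valuations, every efficient allocation is a competitive equilibrium at an anonymous price of degree at most $\floor{\log_2 r}+2$.
\item There is such an auction, with monotone graphical valuations, in which no efficient allocation is a competitive equilibrium at an anonymous price of smaller degree.
\end{enumerate}
\end{theorem}

The degree depends neither on the number of types nor on the number of agents. For $r=1$, part (i) says that graphical pricing serves \emph{all} valuations. For $r=2$, part (ii) says that graphical pricing can be incompatible with efficiency even for graphical valuations. The Dinner Auction is an instance (Example~\ref{ex:dinner}).

Section~\ref{sec:results} contains two extensions. Theorem~\ref{thm:blocks} concerns $r=1$ and an arbitrary value graph $G$: an efficient CE with $H$-graphical pricing is guaranteed if and only if every block of $G$ is a clique in $H$. Theorem~\ref{thm:caps} lets agents buy several items of one type. If there is no limit on purchases, the exact degree for arbitrary valuations is $\floor{\sqrt{4r+1}}$.

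The price in Theorem~\ref{thm:main}(i) is explicit. With $n$ types and $m$ agents it has at most $2rn(m+1)$ monomials. Given the allocation, value queries and a bound on the values, Algorithm~\ref{alg} computes it in polynomial time.

Several ingredients come from earlier work. The use of faces of a lifted polytope to obtain a CE is from \cite{BHT21}, and we start from the unrestricted price of \cite{WW00}. The logarithm reflects Kahle's theorem on the neighborliness of marginal polytopes \cite[Theorem~13]{Kah10}. We prove the version we need constructively, using Blum's conversion of decision trees into decision lists \cite{Blu92}. Theorem~\ref{thm:blocks} was suggested by the theorem of Hilton and Johnson \cite{HJ90} that Hall's condition suffices for list coloring exactly when every block is a clique.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:background} sets up the model and translates the search for prices into convex geometry. Section~\ref{sec:results} states and discusses the results. All proofs are in Section~\ref{sec:proofs}.

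\medskip
\noindent\textbf{Notation.} We write $\N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and identify subsets of $[n]$ with points of $\{0,1\}^n$. The restriction of $x$ to the coordinates in $K$ is $x|_K$. The \emph{first type} of a nonzero bundle $x$ is the least $i$ with $x_i\ne0$.

\section{Convex geometry and efficient equilibria}\label{sec:background}

\subsection{The economic setting}

There are $n$ types of goods and $m$ agents. Each agent may buy at most $u\ge 1$ items of each type, so the set of bundles is $X=\{0,\dots,u\}^n$. We call $u$ the \emph{cap}. The setting of \cite{BHT21} and of Theorem~\ref{thm:main} is $u=1$.

Agent $b$ has a \emph{valuation} $v^b\colon X\to\R$ with $v^b(0)=0$. An \emph{allocation} of the supply $a^*\in\{0,\dots,mu\}^n$ is a tuple $(x^1,\dots,x^m)\in X^m$ with $\sum_b x^b=a^*$. Its \emph{welfare} is $\sum_b v^b(x^b)$, and it is \emph{efficient} if no allocation has larger welfare. A \emph{price} is a function $p\colon X\to\R$ with $p(0)=0$. It is anonymous, meaning that it is the same for all agents. As in \cite{BHT21}, it need not be monotone.

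\begin{definition}[Competitive equilibrium]
A price $p$ \emph{supports} the allocation $(x^1,\dots,x^m)$ if, for each $b$, the bundle $x^b$ maximizes the \emph{utility} $v^b-p$ over $X$. The pair is then a \emph{competitive equilibrium}, which we call \emph{efficient} if the allocation is.
\end{definition}

Adding a constant to a valuation changes none of these notions. In examples we therefore write valuations with a constant term, which is understood to be subtracted.

\begin{example}[Graphical valuations with no efficient CE for graphical pricing]\label{ex:dinner}
In the Dinner Auction the types $1,2,3$ are fork, knife and spoon, $u=1$, $a^*=(2,2,2)$, and
\begin{align*}
v^1&=x_1(1-x_2)-3x_3, & v^2&=-3(x_2+x_3-1)^2-3x_2(1-x_1),\\
v^3&=-3(x_1+x_2-1)^2-3(1-x_3), & v^4&=-3(x_2-x_3)^2-3x_1(1-x_2).
\end{align*}
The bundles of nonnegative value are, for the four guests in turn,
\[
\{\emptyset,1,2,12\},\qquad\{12,3,13\},\qquad\{13,23\},\qquad\{23,123,\emptyset\}.
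\]
They all have value $0$, except that the first guest values a lone fork at $1$. The efficient allocations are $(\emptyset,12,13,23)$ and $(12,13,23,\emptyset)$. A price $p$ supporting either one vanishes on $\emptyset,12,13,23$, is nonnegative on $2,3,123$, and has $p(1)\ge1$; see the proof of Lemma~\ref{lem:cyclic}. But every graphical price satisfies
\[
p(\emptyset)+p(12)+p(13)+p(23)=p(1)+p(2)+p(3)+p(123).
\]
Hence no CE with graphical pricing is efficient. The cubic price $x_1(1-x_2)(1-x_3)$ supports both efficient allocations.
\end{example}

The next lemma is the construction of \cite{WW00}, which rests on duality for the assignment problem \cite{SS71}. It applies in particular to efficient allocations.

\begin{lemma}\label{lem:envelope}
If the welfare of an allocation cannot be increased by permuting its bundles among the agents, then it is supported by a price $f$ with $\min_b v^b\le f\le\max_b v^b$ pointwise.
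\end{lemma}

\subsection{The convex setting}

We want to replace $f$ by a polynomial, raising only the prices of bundles that nobody receives.

\begin{definition}
Let $A\subseteq X$ and $f\colon X\to\R$. A \emph{majorant of $f$ through $A$} is a function $p$ with $p\ge f$ on $X$ and $p=f$ on $A$. The set $A$ is \emph{$d$-rigid} if every $f\colon X\to\R$ has a majorant through $A$ of degree at most $d$.
\end{definition}

For $d\ge1$, let $\phi_d(x)$ be the vector of all monomials in $x$ of degrees $1$ to $d$, and let $P_d=\conv\phi_d(X)$. For $u=1$, the polytope $P_2$ is the correlation polytope, up to repeated coordinates.

A \emph{signed measure} is a finitely supported function $\sigma\colon\N^n\to\R$. We put
\[
\ip\sigma q=\sum_x\sigma(x)q(x),\qquad N(\sigma)=\{x\mid\sigma(x)<0\}.
\]
We say that $\sigma$ has \emph{order $k$} if $\ip\sigma q=0$ for all polynomials $q$ of degree less than $k$. It then has every smaller order too.

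\subsection{Supporting prices and simplex faces}

\begin{proposition}\label{prop:key}
For $A\subseteq X$ and $d\ge1$ the following are equivalent.
\begin{enumerate}[(i)]
\item The set $A$ is $d$-rigid.
\item The only signed measure $\sigma$ on $X$ of order $d+1$ with $N(\sigma)\subseteq A$ is $\sigma=0$.
\item The points $\phi_d(x)$, $x\in A$, are affinely independent, and $A=\{x\in X\mid\phi_d(x)\in F\}$ for a face $F$ of $P_d$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:key}
Let $(x^1,\dots,x^m)$ be an allocation such that $A=\{0,x^1,\dots,x^m\}$ is $d$-rigid. If a price $f$ supports it, then so does every majorant of $f$ through $A$. In particular, if the allocation is efficient, then a price of degree at most $d$ supports it.
\end{corollary}

\section{Main results}\label{sec:results}

\subsection{Everyone buys at most one of each}

Let $u=1$. We say that an allocation has \emph{width at most $w$} if the types can be numbered so that, for every $i$, at most $w$ distinct bundles of the allocation have first type $i$. If there are at most $r$ items of each type, then every allocation has width at most $r$, for any numbering. Thus the following is a refinement of Theorem~\ref{thm:main}(i).

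\begin{theorem}\label{thm:width}
Let $u=1$ and $w\ge1$, and let the valuations be arbitrary. Suppose that a price $f$ supports an allocation of width at most $w$. Then this allocation is also supported by a price $p\ge f$ that charges every agent the same amount as $f$, has degree at most $\floor{\log_2w}+2$, and has at most $2wn(m+1)$ monomials.
\end{theorem}

So, compared with unrestricted prices, the degree in Theorem~\ref{thm:main} loses no equilibrium allocation and no equilibrium revenue. If the valuations are nonnegative and $f$ comes from Lemma~\ref{lem:envelope}, then $p$ is nonnegative.

Both families of allocations used in \cite{BHT21}, repeated partitions and nested bundles, have width at most one. In particular, the existence of a CE at every supply \cite[Theorem~15]{BHT21} extends to all valuations.

\begin{corollary}\label{cor:nested}
Let $u=1$. For arbitrary valuations and every $a^*\in\{0,\dots,m\}^n$ there is a competitive equilibrium, not necessarily efficient, with graphical pricing.
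\end{corollary}

The proof of Theorem~\ref{thm:width} gives Algorithm~\ref{alg}. For rational values supplied by value queries, it runs in time polynomial in $n$, $m$ and the encoding lengths of the values and of $V$. It takes the allocation as input, since finding an efficient one is NP-hard in general.

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Require An efficient allocation $(x^1,\dots,x^m)$ of $a^*\in\{0,\dots,r\}^n$ with $u=1$, and a number $V\ge\max_{b,x}|v^b(x)|$.
\Ensure A supporting price of degree at most $\floor{\log_2r}+2$.
\State Solve the dual assignment problem for $(v^b(x^c))_{b,c}$, which defines $f$ by \eqref{eq:f}.
\State For $A=\{0,x^1,\dots,x^m\}$ and $k=\floor{\log_2r}+1$, build the subcubes $C_1,\dots,C_M$ of Lemma~\ref{lem:list}(b).
\State Compute $c_M,\dots,c_1$ from \eqref{eq:coeff}.
\State \Return $p=\sum_t c_t\mathbf 1_{C_t}$.
\end{algorithmic}
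\end{algorithm}

\subsection{Everyone bids along the same graph}

Suppose that there is at most one item of each type and that all valuations are $G$-graphical. If $G$ is sparse, one would like to price only a few pairs of items. It is shown in \cite[Example~14]{BHT21} that the freedom to choose the partition can be lost when $G$ is not complete. We determine which pairs must be priced to guarantee efficiency. A \emph{block} of $G$ is the vertex set of a maximal $2$-connected subgraph, of a bridge, or of an isolated vertex.

\begin{theorem}\label{thm:blocks}
Let $G$ and $H$ be graphs on $[n]$. For auctions with $u=1$, supply in $\{0,1\}^n$ and any number of agents, the following are equivalent.
\begin{enumerate}[(i)]
\item Whenever the valuations are $G$-graphical, there is an efficient competitive equilibrium with an $H$-graphical price.
\item Whenever each valuation is a sum of functions that each depend on one block of $G$ only, every efficient allocation is supported by an $H$-graphical price.
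\item Every block of $G$ is a clique in $H$.
\end{enumerate}
\end{theorem}

In particular, pricing on the value graph itself guarantees an efficient CE exactly when all blocks of $G$ are cliques. This includes complete graphs and all forests, with no condition on the signs of the weights.

\subsection{Everyone may buy several of each}

Let $\delta(r,u)$ be the least $d$ with the following property: in every auction with cap $u$, at most $r$ items of each type and arbitrary valuations, every efficient allocation is supported by a price of degree at most $d$. The numbers of types and agents are unrestricted. Theorem~\ref{thm:main} gives $\delta(r,1)=\floor{\log_2r}+2$.

\begin{theorem}\label{thm:caps}
Let $r,u\ge1$ and $D=\floor{\sqrt{4r+1}}$.
\begin{enumerate}[(i)]
\item We have $\delta(r,u)\le D$, with equality if $u\ge\min\{r,D\}$.
\item We have $|\delta(r,u)-u\log_{u+1}r|\le2u$.
\end{enumerate}
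The same bounds hold if only one efficient allocation has to be supported.
\end{theorem}

Part (i) includes the case $u=r$, in which a single agent may buy the whole supply. Part (ii) shows that any fixed cap reduces the growth of the degree from a square root to a logarithm.

\section{Proofs}\label{sec:proofs}

We begin with the statements of Section~\ref{sec:background}. We then develop three tools: lists of subcubes, bounds on the negative part of a signed measure, and a family of auctions for the lower bounds. The main results follow from these.

\subsection{Convex results}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
The identity is an optimal assignment for the matrix $(v^b(x^c))_{b,c}$. By linear programming duality there are numbers $\alpha_b,\beta_c$ with $\alpha_b+\beta_c\ge v^b(x^c)$, and with equality for $b=c$. Put
\begin{equation}\label{eq:f}
g(x)=\max_b\,(v^b(x)-\alpha_b),\qquad f(x)=g(x)-g(0).
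\end{equation}
Then $g(x^b)=\beta_b$, so $v^b-g\le\alpha_b$ with equality at $x^b$. Hence $f$ supports the allocation. The bounds on $f$ follow from $g(0)=\max_b(-\alpha_b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Assume (i), and let $\sigma$ be a signed measure on $X$ of order $d+1$ with $N(\sigma)\subseteq A$. Let $p$ be a majorant through $A$, of degree at most $d$, of the function $\sigma$ itself. Since $\sigma\ge0$ outside $A$, we get $0=\ip\sigma p\ge\sum_x\sigma(x)^2$. This proves (ii).

If (i) fails for $f$, then the conditions $p=f$ on $A$ and $p\ge f$ on $X\setminus A$ form an infeasible linear system in the coefficients of $p$. Farkas' lemma gives multipliers $\sigma(x)$, nonnegative outside $A$, such that $\sigma$ has order $d+1$ and $\ip\sigma f>0$. So (ii) fails.

Functions of degree at most $d$ are the affine functions of $\phi_d$. Under (i) they take arbitrary values on $A$, which is the affine independence in (iii), and a majorant of the indicator function of $X\setminus A$ defines the face $F$. Under (iii), interpolate $f$ on $A$ and add a large multiple of an affine function of $\phi_d$ that vanishes on $F$ and is positive on $P_d\setminus F$. This gives (i).
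\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:key}]
A majorant $p$ has $p(0)=0$. Passing from $f$ to $p$ preserves the utility of $x^b$ and increases the utility of no bundle. The last claim follows from Lemma~\ref{lem:envelope}.
\end{proof}

\subsection{Auxiliary results}

Let $A\subseteq\{0,1\}^n$. A \emph{$k$-list for $A$} is a sequence of subcubes $C_1,\dots,C_M$, each defined by fixing at most $k$ coordinates, such that $C_M=\{0,1\}^n$ and each \emph{remainder}
\[
R_t=C_t\setminus(C_1\cup\dots\cup C_{t-1})
\]
is either disjoint from $A$ or consists of a single point of $A$. The remainders, some of which may be empty, partition the cube. Part (a) below is Blum's argument \cite{Blu92}.

\begin{lemma}\label{lem:list}
Let $A\subseteq\{0,1\}^n$ and $k\ge0$.
\begin{enumerate}[(a)]
\item If $|A|<2^k$, then $A$ has a $k$-list of length at most $n|A|+1$.
\item Suppose that, for every $i$, fewer than $2^k$ points of $A$ have first type $i$. Then $A$ has a $(k+1)$-list of length at most $n(|A\setminus\{0\}|+1)+1$. Its last remainder is $\{0\}$, and each of its other subcubes fixes some coordinate to $1$.
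\item If $A$ has a $d$-list, then $A$ is $d$-rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $n$. If $A=\emptyset$ or $n=0$, the whole cube alone is a list. Otherwise $k\ge1$, and one of the halves $\{x_n=0\}$ and $\{x_n=1\}$, say $F$, contains fewer than $2^{k-1}$ points of $A$. Let $F'$ be the other half. Take a $(k-1)$-list for $A\cap F$ in $F$. Viewed in $\{0,1\}^n$, its subcubes fix at most $k$ coordinates. Append a $k$-list for $A\cap F'$ in $F'$, dropping the condition on $x_n$ from each of its subcubes. The first part covers exactly $F$, so dropping this condition changes no remainder. The total length is at most $(n-1)|A|+2\le n|A|+1$.

(b) The bundles with first type $i$ form the subcube $F_i=\{x_1=\dots=x_{i-1}=0,\ x_i=1\}$. Apply (a) to $A\cap F_i$ in $F_i$, and drop the conditions on $x_1,\dots,x_{i-1}$. The resulting subcubes fix at most $k+1$ coordinates, and their union is $\{x_i=1\}$. Concatenate these sequences for $i=1,\dots,n$ and append the whole cube. The parts before the $i$-th cover exactly the bundles containing a type less than $i$. So again no remainder changes, and the last one is $\{0\}$. The bound on the length follows by summing over $i$.

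(c) Let $f$ be given and let $V\ge\max|f|$. For $t=M,\dots,1$ in turn, put
\begin{equation}\label{eq:coeff}
c_t=\begin{cases}
f(x)-\sum_{s>t}c_s\mathbf 1_{C_s}(x)&\text{if }R_t=\{x\}\subseteq A,\\[2pt]
V+\sum_{s>t}|c_s|&\text{if }R_t\cap A=\emptyset.
\end{cases}
\end{equation}
Each indicator function $\mathbf 1_{C_t}$ is a product of at most $d$ factors $x_i$ or $1-x_i$. Hence $p=\sum_tc_t\mathbf 1_{C_t}$ has degree at most $d$. On $R_t$ we have $p=c_t+\sum_{s>t}c_s\mathbf 1_{C_s}$. This equals $f$ in the first case of \eqref{eq:coeff}, and it is at least $V$ in the second.
\end{proof}

For larger caps we use condition (ii) of Proposition~\ref{prop:key}. The \emph{slices} of a signed measure $\sigma$ along $x_i$ are its nonzero restrictions to the hyperplanes $x_i=t$. For $L\ge2$ and $j\ge1$, let $\nu_L(j)$ be the least value of $|N(\sigma)|$ over all nonzero signed measures of order $j$, in any dimension, on whose support every coordinate takes at most $L$ values.

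\begin{lemma}\label{lem:slices}
If a signed measure of order $j$ has $l\le j$ slices along $x_i$, then each slice has order $j-l+1$. Moreover, for $L\ge2$ and $j\ge1$:
\begin{enumerate}[(a)]
\item $\nu_L(j)\ge\lceil j/2\rceil$;
\item $\nu_L(j)\ge\min_{2\le l\le L}\ l\,\nu_L(j-l+1)$ if $j\ge L$;
\item $\nu_L(j)\ge L^{j/(L-1)-1}$;
\item $\binom L2\nu_L(j)\ge\floor{(j+L-1)^2/4}$ if $(L,j)\ne(3,2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each slice is the product of the measure with a Lagrange polynomial in $x_i$ of degree $l-1$. This gives the first claim.

A nonzero $\sigma$ of order $j\ge1$ has total mass zero, so it takes both signs. The polynomial $q=\prod_{z\in N(\sigma)}\|x-z\|^2$ then has $\ip\sigma q>0$. Thus $2|N(\sigma)|\ge j$, which is (a). Also, some coordinate is not constant on the support of $\sigma$, and slicing along it gives (b).

Part (c) is trivial for $j\le L-1$. For $j\ge L$ it follows from (b) by induction, because $l\ge L^{(l-1)/(L-1)}$ for $1\le l\le L$ by concavity of the logarithm.

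For (d), fix $L$ and call $j$ \emph{good} if $\binom L2\nu_L(j)\ge(j+L-1)^2/4$. We claim that $j$ is good provided that $j\ge L$, that $k=j+L-1$ is at least $5$, and that $j-1,\dots,j-L+1$ are good. By (b), it suffices to check
\[
l(k-l+1)^2\ge k^2\qquad\text{for }2\le l\le L.
\]
For $l=2,3$ this follows from $k\ge5$. For $l\ge4$ it follows from $k-l+1\ge j>k/2$.

Let $L\ge5$. Then $j=1,2$ are good, since $\binom L2\ge(L+1)^2/4$. Every $j$ with $3\le j\le L-1$ is good, since $\nu_L(j)\ge2$ and $2\binom L2\ge(L-1)^2$. By the claim, all $j$ are good.

For $L\le4$ and $j=1,\dots,5$, parts (a) and (b) give the following bounds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l|l}
L&\nu_L(j)\text{ at least}&\binom L2\nu_L(j)\text{ at least}&(j+L-1)^2/4\\\hline
2&1,\ 2,\ 4,\ 8,\ 16&1,\ 2,\ 4,\ 8,\ 16&1,\ \frac94,\ 4,\ \frac{25}4,\ 9\\
3&1,\ 1,\ 2,\ 3,\ 6&3,\ 3,\ 6,\ 9,\ 18&\frac94,\ 4,\ \frac{25}4,\ 9,\ \frac{49}4\\
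4&1,\ 1,\ 2,\ 3,\ 4&6,\ 6,\ 12,\ 18,\ 24&4,\ \frac{25}4,\ 9,\ \frac{49}4,\ 16
\end{array}
\]
This proves (d) for $j\le5$. In each row the last $L-1$ values of $j$ are good, so by the claim all $j\ge6$ are good.
\end{proof}

\begin{proposition}\label{prop:load}
Let $\sigma$ be a nonzero signed measure on $\N^n$ of order $k\ge2$. Then for some $i\in[n]$,
\[
\sum_{x\in N(\sigma)}x_i\ \ge\ \floor{k^2/4}.
\]
\end{proposition}

\begin{proof}
Choose $i$ so that the number $L$ of slices along $x_i$ is largest. Then $L\ge2$. Let $\sigma_0,\dots,\sigma_{L-1}$ be these slices, at the levels $t_0<\dots<t_{L-1}$. We have $t_s\ge s$, and the sum to be bounded is $W=\sum_st_s|N(\sigma_s)|$. Let $\gamma_s=\ip{\sigma_s}1$ be the mass of $\sigma_s$.

Suppose first that some $\gamma_s$ is nonzero. We have $\sum_s\gamma_sq(t_s)=0$ for all univariate $q$ of degree less than $k$. So the nonzero $\gamma_s$ change sign at least $k$ times: otherwise a polynomial with one root at each sign change would make this sum positive. Hence there are levels $t'_0<\dots<t'_k$ whose masses alternate in sign, and $t'_h\ge h$. A slice of negative mass meets $N(\sigma)$, so
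\[
W\ge(k-1)+(k-3)+\cdots=\floor{k^2/4},
\]
where the sum runs over nonnegative terms.

Now suppose that all $\gamma_s$ vanish. Then every slice meets $N(\sigma)$, so $W\ge\binom L2$, which is enough if $L\ge k$. If $L<k$, every slice has order $j=k-L+1$, and the choice of $i$ gives $W\ge\binom L2\nu_L(j)$. By Lemma~\ref{lem:slices}(d) we are done unless $L=3$ and $k=4$.

In that case, assume that $W\le3$. Then $N(\sigma_1)$ and $N(\sigma_2)$ are single points. Let $\Lambda$ be the line through them. The cubic polynomial
\[
q(x)=(x_i-t_0)\dist(x,\Lambda)^2
\]
is nonnegative on the support of $\sigma$ and vanishes on $N(\sigma)$. The slice $\sigma_1$ is positive somewhere, and $q$ is positive there because $\Lambda$ meets the hyperplane $x_i=t_1$ only once. So $\ip\sigma q>0$, although $\sigma$ has order $4$. Hence $W\ge4$.
\end{proof}

A set of bundles that is not rigid does not by itself give a lower bound: we need valuations for which every efficient allocation uses those bundles. To find them, identify $x\in X$ with the integer
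\[
\ell(x)=\sum_{i=1}^n(u+1)^{i-1}x_i,
\]
and order $X$ accordingly. For $E=\{e_1<\dots<e_m\}\subseteq X$ with $m\ge2$, put
\[
I_b=\{x\in X\mid e_b\le x\le e_{b+1}\}\quad(b<m),\qquad I_m=\{x\in X\mid x\ge e_m\text{ or }x\le e_1\}.
\]
These sets cover $X$.

\begin{lemma}\label{lem:cyclic}
Let $y\in X$ with $e_1<y<e_2$. Consider an auction with supply vector $e_1+\dots+e_m$ in which $v^b\le-2$ outside $I_b$ and $v^b=0$ on $I_b$, with the one exception $v^1(y)=1$. Suppose that some signed measure $\sigma$ on $X$ of order $k\ge1$ has $N(\sigma)\subseteq E$ and $\sigma(y)>0$. Then no price of degree less than $k$ supports an efficient allocation.
\end{lemma}

\begin{proof}
An allocation with $x^b\notin I_b$ for some $b$ has welfare at most $-1$. Suppose that $x^b\in I_b$ for all $b$. Since $\ell$ is linear, $\sum_b\ell(x^b)=\sum_b\ell(e_b)$. If $x^m\ge e_m$, then $x^b\ge e_b$ for all $b$, and equality must hold throughout. If $x^m\le e_1$, then this inequality and the inequalities $x^b\le e_{b+1}$ for $b<m$ must likewise be equalities. So the efficient allocations are exactly
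\[
(e_1,\dots,e_m)\qquad\text{and}\qquad(e_2,\dots,e_m,e_1),
\]
both of welfare $0$.

Let $p$ support one of them. The two have the same welfare and the same total payment, hence the same total utility. So $p$ supports both. Agent $b<m$ is therefore indifferent between $e_b$ and $e_{b+1}$, and $p$ takes a constant value $c$ on $E$. Every agent has maximal utility $-c$. As the $I_b$ cover $X$, this gives $p\ge c$ on $X$, and also $p(y)\ge c+1$. Therefore $\ip\sigma p=\ip\sigma{p-c}\ge\sigma(y)>0$, and $p$ cannot have degree less than $k$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Number the types as in the definition of width. Let $k=\floor{\log_2w}+1$, so that $w<2^k\le2w$. Apply Lemma~\ref{lem:list}(b) and (c) to $A=\{0,x^1,\dots,x^m\}$. We obtain a majorant $p=\sum_tc_t\mathbf 1_{C_t}$ of $f$ through $A$ of degree at most $k+1$, and it supports the allocation by Corollary~\ref{cor:key}. We have $c_M=f(0)=0$. Each of the at most $n(m+1)$ other indicator functions has at most $k$ factors of the form $1-x_i$, and so expands into at most $2w$ monomials.

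For the running time of Algorithm~\ref{alg}, note that $|f|\le V$ by Lemma~\ref{lem:envelope}, that $f$ is evaluated only on $A$, and that we may assume $r\le m$. The recursion in Lemma~\ref{lem:list} produces the list, and the points that occur as remainders in $A$, in polynomial time. By \eqref{eq:coeff}, each $c_t$ is an integer combination of $V$ and the numbers $f(x^b)$, and $|c_t|\le2^{M-t}V$. So all coefficients have polynomial encoding length.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
Number the types so that $a^*_1\le\dots\le a^*_n$. The bundles $\{i\mid a^*_i\ge b\}$, $b\in[m]$, add up to $a^*$, and each nonempty one is determined by its first type. Assign them to the agents by a permutation of largest welfare. Now apply Lemma~\ref{lem:envelope} and Theorem~\ref{thm:width} with $w=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:envelope} and Theorem~\ref{thm:width} with $w=r$.

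For (ii), let $n=\floor{\log_2r}+2$ and let $E$ consist of the $m=2^{n-1}$ subsets of $[n]$ of even size. Each type lies in $2^{n-2}\le r$ of them. The signed measure $\sigma(x)=-(-1)^{x_1+\dots+x_n}$ on $\{0,1\}^n$ has order $n$, and $N(\sigma)=E$. As integers, $e_1=0$ and $e_2=3$, and we take $y=1$. By Lemma~\ref{lem:cyclic}, it remains to realize the required valuations in degree two.

We claim that for each $b$ there is a function $h^b$ of degree at most two with $h^b=0$ on $I_b$ and $h^b\ge1$ elsewhere. Exactly one of the integers $2b-2$ and $2b-1$ lies in $E$, so it is $e_b$. Hence $|I_m|\le3$, and $I_b\subseteq\{2b-2,\dots,2b+1\}$ for $b<m$. If $|I_b|\le3$, then $I_b$ is $2$-rigid by Lemma~\ref{lem:list}(a) and (c). We let $h^b$ be a majorant through $I_b$ of the indicator function of $X\setminus I_b$. If $|I_b|=4$, we take
\[
h^b=(z-b+1)(z-b),\qquad\text{where }z=\sum_{i=2}^n2^{i-2}x_i=\floor{\ell(x)/2}.
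\]

Put $v^1=x_1(1-x_2)-3h^1$ and $v^b=-3h^b$ for $b\ge2$. On $I_1=\{0,1,2,3\}$, the term $x_1(1-x_2)$ is the indicator function of $y$. So Lemma~\ref{lem:cyclic} applies with $k=n$, and after subtracting constants the valuations are graphical.

Finally, add $C(x_1+\dots+x_n)$ to all valuations, with $C$ so large that they become monotone. The efficient allocations do not change, and supporting prices change by the same linear function. So there is still no efficient CE of degree at most $n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Every vertex and every edge of $G$ lies in a block, so (ii) implies (i).

\smallskip
\emph{(iii) implies (ii).} Let $Q$ be the span of the monomials $x_i$ and of the $x_ix_j$ with $i,j$ in a common block. By (iii), all functions in $Q$ are $H$-graphical. Fix an efficient allocation $(x^1,\dots,x^m)$, of welfare $W$. Consider the following linear program in probability distributions $\mu^1,\dots,\mu^m$ on $X$:
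\[
\max\ \sum_b\ip{\mu^b}{v^b}\qquad\text{subject to}\qquad\sum_b\ip{\mu^b}q=\sum_bq(x^b)\quad\text{for all }q\in Q.
\]
By duality its value is
\[
\min_{p\in Q}\ \sum_b\Bigl(p(x^b)+\max_{x\in X}\,(v^b(x)-p(x))\Bigr).
\]
The $b$-th summand is at least $v^b(x^b)$, with equality only if $x^b$ maximizes $v^b-p$. So if the value is at most $W$, a minimizer $p$ supports the allocation. To bound the value, we turn any feasible $(\mu^b)_b$ into a random allocation with the same expected welfare.

Fix a block $K$, and let $\mu^b_K$ be the law of $x|_K$ under $\mu^b$. For $z\in\{0,1\}^K$, let $\kappa(z)$ be the number of agents $c$ with $x^c|_K=z$. By feasibility, the signed measure $\sum_b\mu^b_K-\kappa$ has order $3$. It can be negative only at the bundles $x^c|_K$. These are pairwise disjoint, so they form a $2$-rigid set by Lemma~\ref{lem:list}(b) and (c). Proposition~\ref{prop:key} now gives $\sum_b\mu^b_K=\kappa$. Hence the $m\times m$ matrix with entries
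\[
B_{bc}=\mu^b_K(x^c|_K)\,/\,\kappa(x^c|_K)
\]
is doubly stochastic. By Birkhoff's theorem there is a random permutation $\tau$ with $\Pr[\tau(b)=c]=B_{bc}$. Giving $x^{\tau(b)}|_K$ to agent $b$ defines a random allocation of $a^*|_K$ in which the bundle of $b$ has law $\mu^b_K$.

Describe this allocation by the owner $\omega_i$ of each $i\in K$, with $\omega_i=0$ if $a^*_i=0$. Then $\Pr[\omega_i=b]=\ip{\mu^b}{x_i}$ for $b\in[m]$, so the law of $\omega_i$ is the same for all blocks containing $i$. The blocks and cut vertices of $G$ form a forest. We can thus order the blocks so that each meets the union of the earlier ones in at most one vertex. Sample the allocations of the blocks in this order, each conditioned on the owner of that vertex if there is one. The result is a random allocation of $a^*$ whose restriction to every block has the law constructed above. Each valuation is a sum of functions of single blocks, so the expected welfare is $\sum_b\ip{\mu^b}{v^b}$. This is at most $W$ by efficiency.

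\smallskip
\emph{(i) implies (iii).} Suppose that $i\ne j$ lie in a common block of $G$ and that $ij\notin E(H)$. Every $H$-graphical price satisfies
\begin{equation}\label{eq:additive}
p(\{i,j\})=p(\{i\})+p(\{j\}).
\end{equation}
If $ij\in E(G)$, sell $\{i,j\}$ to two agents with $v^1=3x_ix_j$ and $v^2=2(x_i+x_j-x_ix_j)$. Efficiency gives both items to the first agent. A supporting price has $p(\{i\}),p(\{j\})\ge2$ and $p(\{i,j\})\le3$, contrary to \eqref{eq:additive}.

Otherwise $i$ and $j$ are nonadjacent vertices on a cycle $Z$ of $G$. Deleting them from $Z$ leaves two paths, with nonempty vertex sets $S$ and $T$. We sell $S\cup T\cup\{i,j\}$ to four agents. Let $h$ be the sum of $(x_k-x_l)^2$ over the edges $kl$ of the two paths, plus the sum of $x_kx_l$ over the other four edges of $Z$. Among subsets of the supply, $h$ vanishes exactly on $\emptyset$, $\{i\}$, $\{j\}$, $\{i,j\}$, $S$, $T$ and $S\cup T$. Put
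\[
U^1=S\cup\{i,j\},\quad U^2=S,\quad U^3=T\cup\{i\},\quad U^4=T\cup\{j\},\qquad h^b=h+\sum_{k\notin U^b}x_k.
\]
Fix $s\in S$. The valuations $v^1=x_s-2h^1$ and $v^b=-2h^b$, $b=2,3,4$, are $G$-graphical.

An allocation with some $h^b(x^b)>0$ has welfare at most $-1$. There are allocations with all $h^b(x^b)=0$, such as $(\{i,j\},S,T,\emptyset)$. In none of them does agent $1$ receive $S$: otherwise $i$ goes to agent $3$, $j$ goes to agent $4$, and nobody can take $T$. So these allocations have welfare $0$ and are the efficient ones. Their nonempty bundles are $S$, $T$, and either $\{i,j\}$ or both $\{i\}$ and $\{j\}$. By \eqref{eq:additive}, at an $H$-graphical price $p$ each of them has total utility $-\rho$, where
\[
\rho=p(S)+p(T)+p(\{i\})+p(\{j\}).
\]
An agent's maximal utility is at least their average utility over any two bundles. For the four agents in turn, use the pairs
\[
(S,\{i,j\}),\qquad(S,\emptyset),\qquad(T,\{i\}),\qquad(T,\{j\}).
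\]
The four averages add up to $\frac12-\rho>-\rho$. So $p$ supports no efficient allocation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:caps}]
\emph{Upper bounds.} Let $(x^1,\dots,x^m)$ be an allocation and $A=\{0,x^1,\dots,x^m\}$. Then
\begin{equation}\label{eq:supply}
\sum_{x\in A}x_i\le r\qquad\text{for all }i\in[n].
\end{equation}
By Proposition~\ref{prop:key} and Corollary~\ref{cor:key}, degree $d$ suffices if there is no nonzero signed measure $\sigma$ on $X$ of order $k=d+1$ with $N(\sigma)\subseteq A$. Suppose that there is one.

For (i), take $d=D$, so that $k^2>4r+1$. Squares are $0$ or $1$ modulo $4$, so $k^2\ge4r+4$. Proposition~\ref{prop:load} then contradicts \eqref{eq:supply}.

For (ii), take $d=\floor{u\log_{u+1}r}+2u$. The support of $\sigma$ has at least two points, so along some $x_i$ there is a slice at a positive level. There are at most $u+1$ slices along $x_i$, so this one has order $k-u$. By Lemma~\ref{lem:slices}(c), it is negative at no fewer than $(u+1)^{k/u-2}>r$ points. This again contradicts \eqref{eq:supply}.

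\smallskip
\emph{Lower bounds.} In each auction below, no efficient allocation at all is supported in a lower degree. This accounts for the last sentence of the theorem. A lower bound for one cap also holds for all larger caps. Indeed, if the new bundles get sufficiently negative values, then the efficient allocations stay the same, and a supporting price restricts to a supporting price.

Consider (i). For $r\le3$ we have $D=\floor{\log_2r}+2$, and Theorem~\ref{thm:main}(ii) applies. For $r\ge4$ we have $4\le D\le r$, so it suffices to treat $u=D$. Take $n=1$ and
\[
\sigma(x)=(-1)^{D-x}\binom Dx.
\]
This is the $D$-th finite difference, so it has order $D$. The set $E=N(\sigma)=\{D-1,D-3,\dots\}$ has at least two elements, and their sum is $\floor{D^2/4}\le r$. Lemma~\ref{lem:cyclic} with $y=e_1+1$ shows that degree $D$ is needed.

For (ii), let $n=\floor{\log_{u+1}r}-1$, so that $nu>u\log_{u+1}r-2u$. We show that degree $nu$ is needed. If $nu\le2$, this follows from Theorem~\ref{thm:main}(ii). Otherwise take $n$ types and
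\[
\sigma(x)=-\prod_{i=1}^n(-1)^{x_i}\binom u{x_i}.
\]
A monomial of degree less than $nu$ has some exponent less than $u$, so $\sigma$ has order $nu$. The set $E=N(\sigma)$ consists of the bundles with even coordinate sum. It contains $0$ and at least one other bundle, and in total it uses at most $u(u+1)^n\le r$ items of each type. Lemma~\ref{lem:cyclic} with $y=(1,0,\dots,0)$ completes the proof.
\end{proof}

\end{document}
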